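\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Sharp Limit on the Basin of Attraction of Constant-Step Riemannian
Gradient Descent for Joint Blind Super-Resolution and Demixing in ISAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Integrated Sensing and Communication (ISAC), a receiver may know neither the
channels nor the waveforms of its users. Riemannian gradient descent (RGD)
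recovers both when started close to the target. We determine how close it must
be for a constant step size $\alpha\in(0,2)$. Let $s$ be the subspace dimension,
$\mu_0$ the codebook coherence and $\sigma$ the smallest nonzero singular value
of the lifted targets, and put $\rho_*=\sigma\sqrt{2(2-\alpha)/(\alpha\mu_0s)}$.
Assume standard incoherence, large $s$, and any sample size $n$ above a threshold
that is nearly linear in the numbers of users and paths and in $s$. Then, with
high probability, RGD converges from every point within $(1-o(1))\rho_*$ of the
target. For unit-modulus codebooks, some point within $(1+o(1))\rho_*$ has its
error amplified by a factor of order $\sqrt s$. If in addition the users have a
single path and equal powers, the iterates tend to infinity. Thus more samples do
not enlarge the basin. Fewer samples do: after at most $2\mu_0s\log n$ of them
are discarded, RGD converges from a constant multiple of $\sigma$.
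\end{abstract}

\section{Introduction}

ISAC lets radar and communication users share one frequency band. Their common
receiver often has to estimate the channels and the transmitted waveforms
together \cite{vargas}. If each waveform lies in a known subspace, this task is a
Joint Blind Super-resolution and Demixing (JBSD) problem, and it can be lifted to
the demixing of low-rank block Hankel matrices.

Xiang et al.\ \cite{xiang} solve the lifted problem by RGD. Their analysis asks
each of the $K$ users to start with relative error below a small multiple of
$1/\sqrt{K\mu_0s}$. Chen \cite[Remark III.3]{chen} identifies this requirement as
the reason why such guarantees need a number of samples quadratic in $K$ and $s$.
The requirement looks removable. The expected objective is simply the squared
distance to the target, so one might expect the basin of attraction to grow with
the sample size.

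In this paper, we show that it does not, and we find the limiting radius with its
constant. The first sample sits alone in a corner of the Hankel matrix, where it
is never averaged with other samples. Tilting every user's left and right singular
vectors towards this corner by an amount $\theta$ creates an error $\theta^2$ in
the corner. The gradient magnifies this error by up to $K\mu_0s$, and the tilt
then evolves approximately as
\[
\theta\longmapsto\theta\,(1-\alpha-\alpha K\mu_0s\,\theta^2).
\]
This map does not involve $n$, and it has a repelling orbit of period two. For
large $s$, we prove that no initial point is asymptotically worse than this one.
For unit-modulus codebooks and single-path users of equal power, we prove that
iterates started beyond the orbit never return. We also remove the obstruction by
discarding the samples near the two corners.

\section{Problem Formulation}

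Each of $K$ users has $r$ paths, with delays $\tau_{k,p}\in[0,1)$ and amplitudes
$d_{k,p}$. Its waveform is $B_kh_k$, where the codebook $B_k\in\C^{n\times s}$ is
known and has rows $b_{k,j}^H$. With $a_\tau=(e^{-2\pi\imath j\tau})_{j=0}^{n-1}$,
the receiver observes
\[
y[j]=\sum_{k=1}^K b_{k,j}^HX_{k,\natural}e_j\quad(0\le j<n),\qquad
X_{k,\natural}=\sum_{p=1}^r d_{k,p}h_ka_{\tau_{k,p}}^T .
\]
The aim is to recover the matrices $X_{k,\natural}$.

The vectorized Hankel lift for this model was introduced in \cite{vhl} for $K=1$
and used for convex demixing in \cite{wang}. Known local guarantees for nonconvex
methods all contain the factor $1/\sqrt{\mu_0s}$. For $K=1$, fast iterative hard
thresholding, which is RGD with $\alpha=1$, converges from distance
$c\sigma/\sqrt{\mu_0s}$ for a small constant $c$ \cite{zhu}. For factored gradient
descent, \cite[Theorem 3]{li} gives $c\sigma$ divided by the norm of the sensing
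operator, which here can be $\sqrt{K\mu_0s}$. The analysis of \cite{xiang} uses a
tangent-space isometry from \cite{chen} that is stated for
$n\gtrsim K^2\mu_0s\mu_1r\log(sn)$. We know of no earlier upper bound on the basin
for this problem. For dense Gaussian measurements of a spectrally sparse signal,
an isometry holds on all low-rank matrices \cite{wu}, so the effect studied here
does not occur.

Two earlier ideas are related to ours. Ma et al.\ \cite{ma} emphasize that
nonconvex least-squares objectives lose smoothness at points aligned with a
sampling vector. Period-two orbits and exact convergence regions are known for
gradient descent with large steps on fully observed matrix factorization
\cite{bruna,liang}. In our setting the step size is locally stable, and the
instability comes from one observation.

\section{Algorithms}

Let $n_1+n_2=n+1$ with $n_1,n_2\ge n/4$. For $X$ with columns $x_0,\dots,x_{n-1}$,
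the lift $\mathcal H(X)\in\C^{sn_1\times n_2}$ has $x_{i+l}$ as its $(i,l)$ block.
Its $j$-th block antidiagonal has $w_j=\min\{j+1,n-j,n_1,n_2\}$ blocks. We assume
that each $Z_{k,\natural}=\mathcal H(X_{k,\natural})$ has rank $r$.

We identify a tuple $Z=(Z_1,\dots,Z_K)$ with a block diagonal matrix. Thus the
spectral norm $\|Z\|$ is a maximum over users, and the nuclear norm $\|Z\|_*$ is a
sum. Ranks, projections and truncations are taken user by user. Let $\Pi$ be the
orthogonal projection onto block Hankel tuples, and define
\[
H_{k,j}=w_j^{-1/2}\,\mathcal H(b_{k,j}e_j^T),\qquad H_j=(H_{k,j})_k,\qquad
\cB(Z)[j]=\langle H_j,Z\rangle .
\]
Since $\cB(Z_\natural)[j]=\sqrt{w_j}\,y[j]$, the objective of \cite{xiang} is
\begin{equation}\label{obj}
f(Z)=\tfrac12\|\cB(Z-Z_\natural)\|_2^2+\tfrac12\|(\cI-\Pi)Z\|_F^2 .
\end{equation}
Its gradient is $E+\Delta E$, where $E=Z-Z_\natural$ and $\Delta=\cB^*\cB-\Pi$.

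If $U,V$ hold the singular vectors of $Z$, the tangent projection at $Z$ is
$\cP_ZY=UU^HY+YVV^H-UU^HYVV^H$. When a rank falls below $r$, we complete $U$ and
$V$ arbitrarily to $r$ orthonormal columns. Let $\cT_r$ return any best
approximation of rank at most $r$. Starting from a tuple $Z^0$ of rank at most
$r$, RGD iterates
\begin{equation}\label{rgd}
W^t=Z^t-\alpha\cP_{Z^t}(E^t+\Delta E^t),\qquad Z^{t+1}=\cT_r(W^t).
\end{equation}
We fix $\alpha\in(0,2)$. The analysis in \cite{xiang} uses step sizes in $[7/8,1]$.

\emph{Trimmed RGD} is the same method with only the samples in
$\Omega=\{j:w_j>\mu_0s\log n\}$ kept in the first term of \eqref{obj}. We write
$\cB_\Omega$ and $\Delta_\Omega=\cB_\Omega^*\cB_\Omega-\Pi$ for its operators.
Trimming is a familiar device in matrix completion \cite{kmo}. Here the discarded
set does not depend on the data.

\section{Theoretical Results}

We make the two assumptions of \cite{xiang}.

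\begin{assumption}\label{A0}
The vectors $b_{k,j}$ are independent copies of a vector $b$ with $\E b=0$,
$\E bb^H=I$ and $\max_p|b[p]|\le\sqrt{\mu_0}$.
\end{assumption}

\begin{assumption}\label{A1}
The target is fixed. For each $k$, every $s\times r$ block of the left singular
matrix of $Z_{k,\natural}$, and every row of its right singular matrix, has
squared Frobenius norm at most $\mu_1r/n$.
\end{assumption}

Fix $\gamma\ge1$. Positive constants $c,C,C_0,\dots$ depend only on $\alpha$ and
$\gamma$. Put
\[
\sigma=\min_k\sigma_r(Z_{k,\natural}),\qquad
\rho_*^2=\frac{2(2-\alpha)}{\alpha}\cdot\frac{\sigma^2}{\mu_0s},\qquad
\epsilon=C_0\sqrt{\frac{K\mu_0s\mu_1r}{n}}\,\log n .
\]
When $\epsilon\le1$, Lemma~\ref{conc} provides an event $\cE$ of probability at
least $1-n^{-\gamma}$. All four theorems below hold on $\cE$, under
Assumptions~\ref{A0} and~\ref{A1}, for any $\eta\in(0,1/2]$.

\begin{theorem}[Convergence inside $\rho_*$]\label{T1}
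Suppose $\epsilon\le c\eta$. From every initial point with
$\|E^0\|_F\le\min\{\sqrt{1-\eta}\,\rho_*,\,c\eta\sigma\}$, RGD satisfies
$\|E^t\|_F\le(1-c\eta)^t\|E^0\|_F$ for all $t$.
\end{theorem}

The first term attains the minimum once $\mu_0s\ge C\eta^{-2}$.

\begin{theorem}[Amplification outside $\rho_*$]\label{T2}
Let $\cS$ be a set of $m\ge1$ users with $\sigma_r(Z_{k,\natural})=\sigma$ and
$\|b_{k,0}\|_2^2=\mu_0s$. Put $\beta=m\mu_0s$, and suppose that
\begin{equation}\label{hyp}
\beta\ge\eta^{-C},\qquad \epsilon\le(\eta/\log\beta)^C .
\end{equation}
There is an initial point with $E^0_k=0$ for $k\notin\cS$ and
$\|E_k^0\|_F^2\le(1+\eta)\rho_*^2/m$ for $k\in\cS$, from which RGD reaches
$\|E^T\|_F\ge\frac12\sqrt m\,\sigma$ at a time $T\le C\log(\eta^{-1}\log\beta)$.
\end{theorem}

\begin{theorem}[Divergence]\label{T3}
In Theorem~\ref{T2}, suppose also that $r=1$, that $\cS$ contains all $K$ users,
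and that
\begin{equation}\label{nonpar}
\sum_{k}|b_{k,0}^Hb_{k,1}|^2\le\tfrac34K(\mu_0s)^2 .
\end{equation}
Then $\|E^t\|_F\ge\frac12(\alpha\beta/16)^{t-T}\sqrt K\,\sigma$ for all $t\ge T$.
In particular, the iterates tend to infinity.
\end{theorem}

\begin{theorem}[Trimming]\label{T4}
Suppose $\epsilon\le c$. Trimmed RGD discards at most $2\mu_0s\log n$ samples.
From every initial point with $\|E^0\|_F\le c\sigma$, it satisfies
$\|E^t\|_F\le(1-c)^t\|E^0\|_F$ for all $t$.
\end{theorem}

\begin{remark}
The theorems impose only lower bounds on $n$. These are linear in
$K\mu_0s\mu_1r$ up to logarithms, and they do not involve the condition number.
The conclusions of Theorems~\ref{T2} and~\ref{T3} hold from a whole neighborhood
of the initial point that we construct.
\end{remark}

\begin{remark}
If $\mu_0=1$, all codebook entries have modulus one, so $\|b_{k,0}\|_2^2=s$
automatically. For large $s$, Theorem~\ref{T2} with $m=1$ then applies to every
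signal, and the error grows by a factor of at least $c\sqrt s$. We prove
divergence to infinity only in the setting of Theorem~\ref{T3}.
\end{remark}

\begin{remark}
The quadratic sample size in \cite{xiang} cannot be reduced in order by proving
that a larger ball is attracted to the target. We do not claim that the spectral
initializer needs that many samples, since an analysis could use the direction of
its error. Our results also do not cover line search.
\end{remark}

\section{Examples}

\emph{The exact radius.} Let $\mu_0=1$ and $s\ge2$, as for random sign codebooks.
Give each user one path, with $|d_{k,1}|\,\|h_k\|_2$ independent of $k$. The
delays are arbitrary, $\mu_1\le4$, and the condition number is one. The variables
$|b_{k,0}^Hb_{k,1}|^2/s^2$ are independent, lie in $[0,1]$ and have mean $1/s$. By
Chebyshev's inequality, \eqref{nonpar} fails with probability at most $16/(Ks)$.
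Let $\rho_{\max}$ be the supremum of the radii of balls from all of whose points
RGD converges to the target. If \eqref{hyp} holds with $\beta=Ks$, then
\[
\min\{\sqrt{1-\eta}\,\rho_*,\,c\eta\sigma\}\le\rho_{\max}\le\sqrt{1+\eta}\,\rho_*
\]
with probability at least $1-n^{-\gamma}-16/(Ks)$. For $\alpha=1$ and
$s\to\infty$, this gives $\rho_{\max}=(1+o(1))\sigma\sqrt{2/s}$. At the divergent
initial point, each user has relative error at most $\sqrt{2(1+\eta)/(Ks)}$. So
the per-user requirement of \cite{xiang} can be relaxed by at most a constant
factor.

\emph{The factor $\mu_0$.} Keep this signal. Let $b$ equal $\sqrt{\mu_0}$ times a
random sign vector with probability $1/\mu_0$, and zero otherwise. All $b_{k,0}$
are nonzero with probability $\mu_0^{-K}$. Given this, the same calculation shows
that \eqref{nonpar} fails with probability at most $16/(K\mu_0s)$. Under
\eqref{hyp}, Theorem~\ref{T3} therefore applies with probability at least
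$\mu_0^{-K}/2-n^{-\gamma}$. No guarantee whose failure probability vanishes as
$n\to\infty$ can improve the dependence on $\mu_0$.

\emph{Unequal powers.} The induction in \cite{xiang} starts from the ball
$\|E\|_F^2\le\sigma_0^2/(K\mu_0s(1+\varepsilon))$, where
$\sigma_0^2=\sum_k\sigma_r^2(Z_{k,\natural})$. Take $K=2$, $r=\mu_0=1$,
$\varepsilon\le1$, $\alpha\in[7/8,1]$, and singular values $\sigma$ and $4\sigma$.
The squared radius is at least $4.25\,\sigma^2/s$, which exceeds
$\frac32\rho_*^2$. By Theorem~\ref{T2}, for large $s$ and $n$ this ball contains a
point whose error grows to $\sigma/2$. So membership in the ball does not by
itself give contraction, and the average $\sigma_0^2/K$ has to be replaced by the
minimum $\sigma^2$. This concerns the inductive step only. It does not refute the
statement of \cite{xiang} for the spectral initializer.

\section{Proof of Main Results}

We scale so that $\sigma=1$, and write $\omega=\mu_0s\ge1$ and
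$\cP=\cP_{Z_\natural}$. A term $O(x)$ has Frobenius or Euclidean norm at most
$Cx$. In a single step of \eqref{rgd}, $Z$ is the current point, $W$ is the point
before truncation and $Z^+=\cT_rW$. We use Lemmas~\ref{geo} and~\ref{conc}, which
are proved at the end of this section.

\subsection{Proof of Theorem~\ref{T1}}

Let $\rho=\|E\|_F\le\min\{\rho_*,c\}$, so that $\omega\rho^2\le C$. We will show
that
\begin{equation}\label{one}
\|Z^+-Z_\natural\|_F^2\le\Big[\max\big\{(1-\alpha)^2,
(1-\alpha-\tfrac12\alpha\omega\rho^2)^2\big\}+C(\epsilon+\rho)\Big]\rho^2 .
\end{equation}
Define
\[
N=(\cI-\cP)E,\qquad z=\cB N,\qquad M=(\cI-\cP)\cB^*z,\qquad G=\cP_ZM .
\]
Lemma~\ref{geo}(a) gives $\|N\|_*\le\rho^2/2$. Hence
\begin{equation}\label{zb}
\|z\|_2^2\le\omega\rho^4/4,\qquad \|M\|\le\sqrt\omega\,\|z\|_2\le C .
\end{equation}

\emph{Reduction to $G$.} We have
$\Delta E=M+\Delta\cP E+\cP\Delta N-(\cI-\cP)\Pi N$. Lemmas~\ref{geo}(b)
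and~\ref{conc} give
\[
\|\cP_Z\Delta\cP E\|_F\le\epsilon\rho+3\epsilon\sqrt\omega\rho^2,\qquad
\|\cP\Delta N\|_F\le\epsilon\sqrt\omega\rho^2/2,\qquad \|\Pi N\|_F\le\rho^2/2 .
\]
Also $\cP_ZE-E=(\cI-\cP_Z)Z_\natural=O(\rho^2)$, by Lemma~\ref{geo}(a) at $Z$.
Therefore
\begin{equation}\label{red}
W-Z_\natural=(1-\alpha)E-\alpha G+O\big((\epsilon+\rho)\rho\big).
\end{equation}

\emph{The norm of $G$.} Let $Q_1,Q_2$ project onto the orthogonal complements of
the column and row spaces of $Z_\natural$, and let $Z=U\Lambda V^H$ be a compact
singular value decomposition. Then $M=Q_1MQ_2$ and $\|\Lambda^{-1}\|\le1/(1-\rho)$.
Moreover $Q_1U=Q_1EV\Lambda^{-1}$ and $Q_2V=Q_2E^HU\Lambda^{-1}$. Thus
\[
\|G\|_F^2\le\|U^HM\|_F^2+\|MV\|_F^2
\le\|M\|^2\,\frac{\|Q_1E\|_F^2+\|EQ_2\|_F^2}{(1-\rho)^2}
\le\|M\|^2\,\frac{\rho^2+\|N\|_F^2}{(1-\rho)^2}.
\]
By \eqref{zb}, $\|G\|_F^2\le\omega\rho^2\|z\|_2^2+C\rho^3$. In particular
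$G=O(\rho)$.

\emph{The inner product with $E$.} In singular bases of $Z_\natural$, consider the
curve of rank-$r$ tuples
\[
x\longmapsto\begin{pmatrix}\Sigma+xE_{11}&xE_{12}\\
xE_{21}&x^2E_{21}(\Sigma+xE_{11})^{-1}E_{12}\end{pmatrix}.
\]
It passes through $Z$ at $x=1$, because $Z$ has rank $r$ and $\Sigma+E_{11}$ is
invertible. Its derivative there is tangent at $Z$ and equals $F=\cP E+2N-N_1$,
where $\cP N_1=0$ and $\|N_1\|_*\le C\rho^3$. Hence
\[
\langle F,G\rangle=\langle F,M\rangle=2\|z\|_2^2+O(\rho^3).
\]
Since $F-E=O(\rho^2)$, we get $\langle E,G\rangle=2\|z\|_2^2+O(\rho^3)$.

Combining the last two steps,
\[
\|(1-\alpha)E-\alpha G\|_F^2\le(1-\alpha)^2\rho^2
+\big[\alpha^2\omega\rho^2-4\alpha(1-\alpha)\big]\|z\|_2^2+C\rho^3 .
\]
The right side is affine in $\|z\|_2^2\in[0,\omega\rho^4/4]$. Its values at the
two endpoints give the two terms of the maximum in \eqref{one}. Finally, $W-Z$ is
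tangent at $Z$ and is $O(\rho)$, so $Z^+-W=O(\rho^2)$ by Lemma~\ref{geo}(d).
Together with \eqref{red}, this proves \eqref{one}.

If $\rho^2=x\rho_*^2$, then $1-\alpha-\frac12\alpha\omega\rho^2=(1-x)(1-\alpha)-x$.
For $x\le1-\eta$, the maximum in \eqref{one} is therefore at most
$1-\eta\min\{\alpha,2-\alpha\}$. The theorem follows by induction. \qed

\subsection{Proof of Theorem~\ref{T2}}

\emph{The construction.} For $k\in\cS$, the matrix
$\widehat H_k=H_{k,0}/\sqrt\omega$ is the outer product of the unit vectors
$e_0\otimes b_{k,0}/\sqrt\omega$ and $e_0$. Project these vectors off the column
and row spaces of $Z_{k,\natural}$, respectively, and normalize them to obtain
$p_k$ and $q_k$. By Assumption~\ref{A1}, each moves by at most
$\sqrt{2\mu_1r/n}\le\epsilon$. Let $u_k,v_k$ be singular vectors of
$Z_{k,\natural}$ for the singular value $1$. Set
\[
\Gamma_k=p_kq_k^H,\qquad D_k=p_kv_k^H+u_kq_k^H,\qquad
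Z(\theta)=Z_\natural+\theta D+\theta^2\Gamma ,
\]
where $\widehat H$, $\Gamma$ and $D$ vanish outside $\cS$. For real $\theta$, the
tuple $Z(\theta)$ replaces $u_kv_k^H$ by $(u_k+\theta p_k)(v_k+\theta q_k)^H$. It
has rank $r$, and its nonzero singular values are at least $1$. We note that
\begin{equation}\label{corner}
\|\Gamma_k-\widehat H_k\|_*\le2\epsilon,\qquad
\cB\widehat H=m\sqrt\omega\,e_0 .
\end{equation}

Define
\[
\theta_*=\sqrt{(2-\alpha)/(\alpha\beta)},\qquad
\theta^+=\theta(1-\alpha-\alpha\beta\theta^2).
\]
If $|\theta|=x\theta_*$ with $x\ge1$, and $a=\min\{1,2-\alpha\}$, then
\begin{equation}\label{cubic}
|\theta^+|/|\theta|=1+(2-\alpha)(x^2-1)\ge\max\{x^{2a},\,ax^2\}.
\end{equation}
In this range, $|\theta^+|\ge c\beta|\theta|^3$ and $\beta\theta^2\ge c$.

\emph{One step.} Suppose that $\theta_*\le|\theta|\le1$ and that $Y=Z-Z(\theta)$
satisfies $\|Y\|_F\le\zeta|\theta|\sqrt m$ with $\zeta\le1$. Put
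$\delta=\zeta+\epsilon+|\theta|$. We claim that
\begin{equation}\label{track}
W=Z_\natural+\theta^+D+O(\delta|\theta^+|\sqrt m).
\end{equation}

First, $\|E\|_F\le3|\theta|\sqrt m$. For $N=(\cI-\cP)E$ we have
\[
N-\theta^2\Gamma=(\cI-\cP_{Z(\theta)})Y+(\cP_{Z(\theta)}-\cP)Y .
\]
By Lemma~\ref{geo}(a),(b), this has nuclear norm at most $C\zeta m\theta^2$. With
\eqref{corner}, it follows that
\[
\cB N=m\sqrt\omega\,\theta^2\big(e_0+O(\zeta+\epsilon)\big),\qquad
\|\Pi N\|\le\theta^2+C\zeta m\theta^2 .
\]
Let $M_k=\beta\theta^2\Gamma_k$ for $k\in\cS$, and let
$M_k=m\sqrt\omega\,\theta^2\big((\cI-\cP)H_0\big)_k$ otherwise. Then $\cP M=0$ and
$\|M\|\le\beta\theta^2$. By Assumption~\ref{A1} and \eqref{corner},
$\|M-m\sqrt\omega\,\theta^2H_0\|\le C\epsilon\beta\theta^2$.

Now use $\Delta E=\Delta\cP E+\cB^*\cB N-\Pi N$, Lemma~\ref{conc}, the bound
$\|N\|_*\le\|E\|_F^2/2$ and $\beta\theta^2\ge c$. They give
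\[
\|\Delta E-M\|\le C\delta\beta\theta^2,\qquad
\|\cP\Delta E\|_F\le\epsilon\|E\|_F+\epsilon\sqrt\omega\|N\|_*
\le C\epsilon\beta|\theta|^3\sqrt m .
\]
Consider the identity
\[
\cP_Z\Delta E=\cP\Delta E+(\cP_Z-\cP)(\Delta E-M)+(\cP_Z-\cP_{Z(\theta)})M
+\cP_{Z(\theta)}M .
\]
By these bounds and Lemma~\ref{geo}(b), the first three terms are
$O(\delta\beta|\theta|^3\sqrt m)$. The last term vanishes outside $\cS$, and the
formula for the tangent projection gives
\[
\cP_{Z(\theta)}M=\beta\theta^2\cP_{Z(\theta)}\Gamma
=\beta\theta^2\big(\theta D+O(\theta^2\sqrt m)\big).
\]
Finally, $E=\theta D+O(\delta|\theta|\sqrt m)$. Since $\cP D=D$ and $\|D\|=1$,
Lemma~\ref{geo}(b) shows that $\cP_ZE=\theta D+O(\delta|\theta|\sqrt m)$ as well.
Substituting into \eqref{rgd} proves \eqref{track}.

\emph{The orbit.} The map $|\theta|\mapsto|\theta^+|$ is an increasing bijection
of $[\theta_*,\infty)$. Choose an orbit $\theta_{t+1}=\theta_t^+$ by iterating
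backwards from $|\theta_T|=\sqrt3/2$. By \eqref{cubic},
$|\theta_t|\le C\beta^{-1/3}$ for $t<T$, and
\[
\log(|\theta_0|/\theta_*)\le(1+2a)^{-T}\log\beta\le\eta/8
\]
for a suitable $T\le C\log(\eta^{-1}\log\beta)$. Take $Z^0=Z(\theta_0)$. For
$k\in\cS$ we have $\|E_k^0\|_F^2=2\theta_0^2+\theta_0^4$. This is at most
$(1+\eta)\rho_*^2/m$, because $2m\theta_*^2=\rho_*^2$ and $\theta_0^2\le C/\beta$.

For $t<T$, define $\zeta_t$ by
$\|Z^t-Z(\theta_t)\|_F=\zeta_t|\theta_t|\sqrt m$. In what follows, any
$\zeta_0\le\beta^{-1/3}$ is allowed. For $t+1<T$, \eqref{track} and
Lemma~\ref{geo}(c) with $R=0$ give, as long as $\zeta_t\le1$,
\begin{equation}\label{zeta}
\zeta_{t+1}\le C(\zeta_t+\epsilon+\beta^{-1/3}).
\end{equation}

For the last step, define for $k\in\cS$
\[
X_k(\psi)=(p_k\cos\psi+u_k\sin\psi)(q_k\cos\psi+v_k\sin\psi)^H .
\]
In the bases $(u_k,p_k)$ and $(v_k,q_k)$, the tuple $Z_\natural+\theta_TD$ has the
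block $\left(\begin{smallmatrix}1&\theta_T\\ \theta_T&0\end{smallmatrix}\right)$.
Its eigenvalues are $3/2$ and $-1/2$, and its leading part is
$\frac32X_k(\pm\pi/3)$. All other nonzero singular values of the tuple are at
least $1$. Let $\bar Z$ be $Z_\natural$ with $u_kv_k^H$ replaced by this leading
part for each $k\in\cS$. Lemma~\ref{geo}(c) with $\vartheta=1/2$ gives
$\|Z^T-\bar Z\|_F\le\zeta_T\sqrt m$, where $\zeta_T$ also obeys \eqref{zeta}.

Solving the recursion, all $\zeta_t$ with $t\le T$ are at most
$(\eta^{-1}\log\beta)^{C_1}(\epsilon+\beta^{-1/3})$. This is below any prescribed
constant when $C$ in \eqref{hyp} is large enough. For $k\in\cS$,
\[
\|\bar Z_k-Z_{k,\natural}\|_F^2=\tfrac94+1-2\cdot\tfrac32\cdot\tfrac34=1 .
\]
Hence $\|E^T\|_F\ge(1-\zeta_T)\sqrt m\ge\sqrt m/2$. \qed

\subsection{Proof of Theorem~\ref{T3}}

Now $r=1$, $\beta=K\omega$, $\widehat H=H_0/\sqrt\omega$ and
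$\|Z_{k,\natural}\|_F=1$ for all $k$. We write the step as
\begin{equation}\label{far}
W=\cP_Z\big(Z-\alpha(\cI-\Pi)Z-\alpha\cB^*z\big),\qquad z=\cB E .
\end{equation}
The operator $\cI-\alpha(\cI-\Pi)$ does not increase any user's Frobenius norm.
Since the $H_{k,j}$ have disjoint supports for different $j$,
\begin{equation}\label{crude}
\|\cB Y\|_2\le\sqrt\omega\sum_k\|Y_k\|_F\le\sqrt\beta\,\|Y\|_F .
\end{equation}
Lemma~\ref{conc} also gives $\|\cB\cP Y\|_2\le\sqrt2\,\|Y\|_F$. We fix a small
constant $\chi>0$, to be determined in the second step below, and then take $C$ in
\eqref{hyp} large in terms of $\chi$.

\emph{The iterates turn towards the corner.} Suppose that
\begin{equation}\label{turn}
\|Z-\lambda X(\psi)\|_F\le\zeta|\lambda|\sqrt K,\qquad
|\lambda|\ge1,\quad|\psi|\le\pi/3,\quad\zeta\le1/4 .
\end{equation}
This holds at time $T$, with $\lambda=3/2$. Put
$\delta=\zeta+\epsilon+\beta^{-1/2}$. Since
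$X(\psi)=\cos^2\psi\,\Gamma+\cP X(\psi)$, the bounds above and \eqref{corner} give
$z=\lambda K\sqrt\omega\,(\cos^2\psi\,e_0+O(\delta))$. By \eqref{far},
\eqref{crude} and Lemma~\ref{geo}(b),
\[
W=-\alpha\beta\lambda\cos^2\psi\,\big(\cP_{X(\psi)}\Gamma+O(\delta\sqrt K)\big).
\]
In rotated bases whose first vectors are the factors of $X_k(\psi)$, each block of
$\cP_{X(\psi)}\Gamma$ equals
\[
\cos\psi\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&0\end{pmatrix}.
\]
Its eigenvalues are $\frac12\cos\psi\,\big(\cos\psi\pm\sqrt{1+3\sin^2\psi}\big)$.
The larger one, $\ell$, is at least $1/4$, and the other has modulus at most
$2\ell/3$. The leading part is $\ell X_k(\psi^+)$ with
$\psi^+=\psi-\frac12\arctan(2\tan\psi)$, so $|\psi^+|\le|\psi|/2$. By
Lemma~\ref{geo}(c), $Z^+$ satisfies \eqref{turn} with $\psi^+$, with
$\zeta^+\le C\delta$, and with $|\lambda^+|\ge\alpha\beta|\lambda|/16$.

As $\zeta_T$ is arbitrarily small, after $O(\log(1/\chi))$ such steps we reach
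\begin{equation}\label{entry}
\|Z-\lambda\widehat H\|_F\le\chi^2|\lambda|\sqrt K .
\end{equation}
During these steps $|\lambda|$ is large, so \eqref{turn} implies
$\|E\|_F\ge\frac12|\lambda|\sqrt K$.

\emph{The iterates stay at the corner.} Let $J$ be the set of users with
$\|Z_k-\lambda\widehat H_k\|_F>\chi|\lambda|$ at the time of \eqref{entry}. Then
$|J|\le\chi^2K$. Keep $J$ fixed from now on, and consider the following conditions
on $Z$ and a complex number $\lambda$ with $|\lambda|\ge1$:
\begin{enumerate}
\item[(i)] $\|Z_k-\lambda\widehat H_k\|_F\le2\chi|\lambda|$ for all $k\notin J$;
\item[(ii)] $\sum_k\|Z_k\|_F\le2K|\lambda|$;
\item[(iii)] $|z[0]|\ge\frac12K\sqrt\omega\,|\lambda|$ and
$\|z-z[0]e_0\|_2\le\chi|z[0]|$.
\end{enumerate}
They hold at the time of \eqref{entry}, where
$z=\lambda K\sqrt\omega\,(e_0+O(\chi^2+\beta^{-1/2}))$. We show that they pass to
$Z^+$ with $\lambda^+=-\alpha\sqrt\omega\,z[0]$. By (iii),
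$|\lambda^+|\ge\alpha\beta|\lambda|/2\ge\chi^{-2}|\lambda|$. Also
\[
-\alpha\cB^*z=\lambda^+(\widehat H+R),\qquad
R=\sum_{j\ge1}\frac{z[j]}{z[0]\sqrt\omega}H_j,\qquad\|R_k\|_F\le\chi .
\]
By \eqref{far}, every user satisfies
\begin{equation}\label{size}
\|Z_k^+\|_F\le\|Z_k\|_F+(1+\chi)|\lambda^+| ,
\end{equation}
which proves (ii) for $Z^+$.

Let $\widehat\cP$ be the tangent projection at $\widehat H$. For $k\notin J$,
condition (i) and Lemma~\ref{geo}(a),(b) give
$(\cP_Z\widehat H)_k=\widehat H_k+O(\chi^2)$ and
$(\cP_ZR)_k=(\widehat\cP R)_k+O(\chi^2)$. By \eqref{far} and Lemma~\ref{geo}(d),
\[
Z_k^+/\lambda^+=\widehat H_k+(\widehat\cP R)_k+O(\chi^2)\qquad(k\notin J).
\]
This proves (i) for $Z^+$. For the users in $J$ we use \eqref{size}, (ii) and
$|J|\le\chi^2K$. Summing over all users, we obtain
\[
\sum_k\big\|(Z_k^+-Z_{k,\natural})/\lambda^+-\widehat H_k-(\widehat\cP R)_k\big\|_F
\le C\chi^2K .
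\]
Hence, by \eqref{crude}, the next residual is
\begin{equation}\label{znext}
z^+=\lambda^+\big(K\sqrt\omega\,e_0+\cB\widehat\cP R+O(\chi^2K\sqrt\omega)\big).
\end{equation}

The projection $\widehat\cP$ acts on each $s\times1$ block separately. It keeps
the blocks of the first column, projects the other blocks of the first row onto
$b_{k,0}$, and deletes the rest. Therefore
$\cB\widehat\cP H_j=\|\widehat\cP H_j\|_F^2\,e_j$. By \eqref{nonpar},
\[
\|\widehat\cP H_1\|_F^2
=\tfrac12\sum_k\big(\|b_{k,1}\|_2^2+|b_{k,0}^Hb_{k,1}|^2/\omega\big)\le\tfrac78\beta .
\]
For $j\ge2$, an antidiagonal that meets the first row or column has $w_j\ge3$, so
$\|\widehat\cP H_j\|_F^2\le\frac23\beta$. Thus $\cB\widehat\cP R$ has zero first
entry and norm at most $\frac78\chi K\sqrt\omega$. We choose $\chi$ so small that
$\frac78\chi+C\chi^2\le\chi(1-C\chi^2)$. Then \eqref{znext} proves (iii) for $Z^+$.

Conditions (i)--(iii) therefore hold forever, and $|\lambda|$ grows by a factor of
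at least $\alpha\beta/2$ per step. By (iii) and \eqref{crude},
$\|E\|_F\ge\frac12|\lambda|\sqrt K$. \qed

\subsection{Proof of Theorem~\ref{T4}}

The gradient of the trimmed objective is $E+\Delta_\Omega E$. The proof of
Theorem~\ref{T1} uses the measurements only through \eqref{H} and its duals. By
Lemma~\ref{conc}, these hold for $\cB_\Omega$ and $\Delta_\Omega$ with a constant
$\omega_0$ in place of $\omega$. Apply that proof with $\omega_0$ and $\eta=1/2$.
Since $\omega\log n<n/4$, every discarded index is among the first or last
$\omega\log n$ indices. \qed

\subsection{Useful Lemmas}

Parts (a) and (b) of the first lemma are variants of \cite[Lemma 4.1]{wei}.

\begin{lemma}\label{geo}
Let $X$ have rank $r$ and nonzero singular values at least $\varsigma$. Let $Z$
have rank at most $r$, and let $M$ and $W$ be arbitrary.
\begin{enumerate}
\item[(a)] $\|(\cI-\cP_X)Z\|_*\le\|Z-X\|_F^2/(2\varsigma)$.
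\item[(b)] With $L=3\|Z-X\|_F/\varsigma$, we have
$\|(\cP_Z-\cP_X)M\|_F\le L\|M\|$ and $\|(\cP_Z-\cP_X)M\|_*\le L\|M\|_F$.
\item[(c)] If $\cP_XR=0$ and $\|R\|\le\vartheta\varsigma$ with $\vartheta<1$, then
$\|\cT_rW-X\|_F\le2\|W-X-R\|_F/(1-\vartheta)$.
\item[(d)] If $\cP_X\xi=\xi$ and $\|\xi\|\le\varsigma/2$, then
$\|\cT_rW-W\|_F\le\|W-X-\xi\|_F+\|\xi\|_F^2/\varsigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\cP_XR=0$ and $\|R\|\le\varsigma$, then $X$ is a best rank-$r$
approximation of $X+R$. Expanding $\|X+R-Z\|_F^2\ge\|R\|_F^2$ gives
$2\operatorname{Re}\langle R,Z\rangle\le\|Z-X\|_F^2$. Maximize over $R$.

(b) Let $U,V$ be the bases at $Z$, and let $X=U_X\Sigma V_X^H$. Then
$(I-UU^H)U_X=(I-UU^H)(X-Z)V_X\Sigma^{-1}$. So
$\|UU^H-U_XU_X^H\|_F\le\sqrt2\,\|Z-X\|_F/\varsigma$, and the same holds for $V$.
The first bound follows from $(\cI-\cP_Z)M=(I-UU^H)M(I-VV^H)$. The second is its
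dual.

(c) Put $Z=\cT_rW$. Expanding $\|W-Z\|_F^2\le\|W-X\|_F^2$ and using (a),
\[
\|Z-X\|_F^2\le2\operatorname{Re}\langle W-X,Z-X\rangle
\le2\|W-X-R\|_F\|Z-X\|_F+\vartheta\|Z-X\|_F^2 .
\]

(d) In singular bases of $X$, add $\xi_{21}(\Sigma+\xi_{11})^{-1}\xi_{12}$ to the
lower right block of $X+\xi$. The result has rank $r$, and the added block has
Frobenius norm at most $\|\xi\|_F^2/\varsigma$.
\end{proof}

\begin{lemma}\label{conc}
Let $C_0$ be large enough and suppose $\epsilon\le1$. On an event $\cE$ of
probability at least $1-n^{-\gamma}$, all $z$ and $Y$ satisfy
\begin{equation}\label{H}
\|\cB^*z\|\le\sqrt\omega\,\|z\|_2,\qquad
\|\cP\Delta\cP Y\|_F\le\epsilon\|Y\|_F,\qquad
\|\Delta\cP Y\|\le\epsilon\sqrt\omega\,\|Y\|_F .
\end{equation}
By duality, $\|\cB Y\|_2\le\sqrt\omega\,\|Y\|_*$ and
$\|\cP\Delta Y\|_F\le\epsilon\sqrt\omega\,\|Y\|_*$. On $\cE$, the same bounds hold
for $\cB_\Omega$ and $\Delta_\Omega$ with $\omega$ replaced by a constant
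$\omega_0\ge1$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following
form. Let $S_j$ be independent matrices with both dimensions at most $n^3$. Suppose
$\|S_j\|\le B$ and $\|\sum\E S_jS_j^H\|,\|\sum\E S_j^HS_j\|\le v$. Then
\[
\Big\|\sum_j(S_j-\E S_j)\Big\|\le C\big(\sqrt{v\log n}+B\log n\big)
\]
with probability at least $1-n^{-\gamma-4}$. Since $\epsilon\le1$, we have
$Ks\le n$ and $w_*:=\omega\log n<n/4$. We apply the inequality fewer than $n^4$
times.

\emph{All samples.} The first bound in \eqref{H} holds because
$\|(\cB^*z)_k\|_F^2=\sum_j|z[j]|^2\|b_{k,j}\|_2^2$.

Let $\Pi_j$ project onto the Hankel tuples supported on antidiagonal $j$, and let
$H_j^*=\langle H_j,\cdot\rangle$. Assumption~\ref{A0} gives $\E H_jH_j^*=\Pi_j$, so
$\Delta=\sum_j(H_jH_j^*-\Pi_j)$ is a sum of independent centered terms. Let $Y$
have the block $x/\sqrt{w_j}$ at every position of antidiagonal $j$, and let $U,V$
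be the singular matrices of that user's target. By Assumption~\ref{A1}, both
$\|U^HY\|_F^2$ and $\|YV\|_F^2$ are at most $\|x\|_2^2\mu_1r/n$. Hence
\[
\|\cP\Pi_j\cP\|\le2\mu_1r/n,\qquad \|\cP H_j\|_F^2\le\nu:=2K\omega\mu_1r/n .
\]
For $S_j=\cP H_jH_j^*\cP$ we can take $B=v=\nu$. This gives the second bound.

For a Hankel tuple $Y$ with $Y_k=\mathcal H(X)$, put
$\mathcal F_{k,l}Y=\sum_je^{-2\pi\imath jl/n}x_j\in\C^s$. The matrix $Y_k$ is a
submatrix of the $n\times n$ block matrix $[x_{(i+i')\bmod n}]$, whose singular
values are $\|\mathcal F_{k,l}Y\|_2$ for $0\le l<n$. So it suffices to bound
$\|\mathcal F_{k,l}\Delta\cP\|$ for all $k$ and $l$. Take
$S_j=(\mathcal F_{k,l}H_j)(\cP H_j)^*$. Up to a phase,
$\mathcal F_{k,l}H_j=b_{k,j}/\sqrt{w_j}$. Therefore
\[
\|S_j\|^2\le\nu\omega/w_j,\qquad
\E S_jS_j^H\preceq(\nu/w_j)I,\qquad
\E S_j^HS_j\preceq(\omega/w_j)\cP\Pi_j\cP .
\]
Since $\sum_j1/w_j\le C\log n$, we can take $B=\sqrt{\nu\omega}$ and
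$v=C\nu\log n$. This gives the third bound.

\emph{Trimmed samples.} We have
$\Delta_\Omega=\sum_{j\in\Omega}(H_jH_j^*-\Pi_j)-\sum_{j\notin\Omega}\Pi_j$. The
first sum is treated as above, now with $B=\sqrt\nu$ in the last step because
$w_j\ge\omega$ on $\Omega$. The second sum is a projection, and
\[
\Big\|\sum_{j\notin\Omega}\Pi_j\cP\Big\|^2
\le\sum_{j\notin\Omega}\|\cP\Pi_j\cP\|\le4w_*\mu_1r/n\le\epsilon^2/4 .
\]
This proves the second and third bounds with $1$ in place of $\omega$.

It remains to show that $\|\cB_\Omega Y\|_2\le C\|Y\|_*$. It suffices to treat a
rank-one matrix $Y=uv^T$ belonging to one user, whose index we omit. View $u$ as a
sequence of vectors in $\C^s$. Then $\cB(Y)[j]=w_j^{-1/2}b_j^H(u*v)_j$. By
Bernstein's inequality, for every user and every interval $I$ of indices,
\[
\Big\|\sum_{j\in I}b_jb_j^H\Big\|\le C(|I|+w_*).
\]
Suppose that $u$ and $v$ are supported on intervals of length $L\ge w_*$. Write
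$(u*v)_j=\int_0^1\hat u(x)\hat v(x)e^{2\pi\imath jx}\,dx$. The inequalities of
Minkowski and Cauchy--Schwarz, with Parseval's identity, give
\begin{equation}\label{short}
\Big(\sum_j|b_j^H(u*v)_j|^2\Big)^{1/2}
\le C\sqrt L\int_0^1\|\hat u\|_2|\hat v|\,dx\le C\sqrt L\,\|u\|_2\|v\|_2 .
\end{equation}
The final bound in \eqref{short} remains true if only one of $u,v$ has such a
support. Indeed, cut the other into consecutive pieces of length $L$. Each index
$j$ then receives contributions from at most two pieces.

Now sort the indices of $u$, and those of $v$, by their distance from the nearer
end of their range. Class $0$ has distance below $w_*$, and class $a\ge1$ has
distance in $[2^{a-1}w_*,2^aw_*)$. Each class $a$ is covered by two intervals of
length at most $C2^aw_*$. Let $u^{(a)}$ and $v^{(a')}$ be the corresponding pieces.
If an index of class $a$ and an index of class $a'$ sum to $j\in\Omega$, then the
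formula for $w_j$ and $n_1,n_2\ge n/4$ give $w_j\ge c\,2^{\max\{a,a'\}}w_*$. By
\eqref{short} with $L\le C2^{\min\{a,a'\}}w_*$,
\[
\big\|\cB_\Omega\big(u^{(a)}(v^{(a')})^T\big)\big\|_2
\le C\,2^{-|a-a'|/2}\|u^{(a)}\|_2\|v^{(a')}\|_2 .
\]
Summing over $a$ and $a'$ with Young's inequality yields
$\|\cB_\Omega(uv^T)\|_2\le C\|u\|_2\|v\|_2$.
\end{proof}

\section{Conclusion}

For large subspace dimension, the largest ball on which constant-step RGD for JBSD
can be guaranteed to converge has radius
$(1+o(1))\,\sigma\sqrt{2(2-\alpha)/(\alpha\mu_0s)}$. This radius is already reached
at a nearly linear sample size, and further samples do not increase it. The known
local guarantees therefore have the right order for users of equal power. The
limit comes from the corners of the Hankel lift, and discarding the samples near
them raises the radius to a constant multiple of $\sigma$. It remains open whether
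the amplification in Theorem~\ref{T2} leads to divergence for every signal with
several paths.

\end{document}
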